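# Agnostic Universal Rates for Multiclass Learning with Bandit and Graph Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke, Shaeiri, and Zhang (2025) proved that multiclass learning with bandit feedback has exactly three optimal universal rates in the realizable setting. We strengthen their theorem in two directions.

First, we remove the realizability assumption. For every class of at least two concepts over a countable label space, the optimal universal rate of the excess error under bandit feedback is $e^{-n}$, $e^{-o(n)}$, $o(n^{-1/2})$, or arbitrarily slow. We characterize each case combinatorially, with no assumption on the noise or on the tail of the label distribution.

Second, we prove both the realizable trichotomy and the agnostic tetrachotomy for every feedback graph in which each label can be observed. The graph affects only one boundary of the classification. That boundary is described by Littlestone trees whose sets of outgoing labels have growing fractional domination number.

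**Keywords:** Universal Learning, Agnostic Learning, Bandit Feedback, Feedback Graphs, Multiclass Learning

## 1. Introduction

Suppose that a repair service wants to predict, from a customer's description, which component of a machine has failed. On each visit a technician replaces one component and finds out whether it was the faulty one. Some replacements also expose neighboring components to inspection. The catalogue of components is vast, and the same description may have several causes, so no prediction rule is perfect. How quickly can the service approach the accuracy of the best rule in its model class? And how does the answer depend on what a visit reveals?

When a visit reveals only success or failure, this is multiclass learning with *bandit feedback* (Daniely, Sabato, Ben-David, and Shalev-Shwartz, 2011). Hanneke, Shaeiri, and Zhang (2025) studied it in the *universal learning* framework of Bousquet, Hanneke, Moran, van Handel, and Yehudayoff (2021), where the constants in a bound may depend on the distribution. They showed that every non-degenerate class has an exponential, linear, or arbitrarily slow optimal rate. Their theorem does not cover the scenario above, for two reasons.

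- It assumes that concepts in the class have arbitrarily small error. Under this assumption, examples whose labels were guessed correctly are still consistent with the class. With noise, these examples follow a reweighted distribution whose best classifier may be different. Importance weights undo the reweighting, but with infinitely many labels their variance can be infinite.
- It concerns one form of feedback. The authors ask whether a unified theory covers other forms, including feedback graphs (Mannor and Shamir, 2011).

We determine the optimal rates for arbitrary distributions and for all observable feedback graphs.

### 1.1. Overview of the Main Results

#### 1.1.1. MULTICLASS LEARNING UNDER GRAPH FEEDBACK FRAMEWORK

Let $\mathcal X$ be a Polish space, let $\mathcal Y\subseteq\{0,1,2,\dots\}$, and put $\mathcal Z=\mathcal X\times\mathcal Y$. The concept class $\mathcal C\subseteq\mathcal Y^{\mathcal X}$ satisfies the usual measurability condition (Section B.1).

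A *feedback graph* $G$ assigns a set $N(a)\subseteq\mathcal Y$ to each prediction $a\in\mathcal Y$. We always assume that $G$ is *observable*, meaning that $\bigcup_aN(a)=\mathcal Y$. A distribution $P$ on $\mathcal Z$ is fixed, and each of $n$ rounds proceeds as follows.

1. An independent example $Z_t=(X_t,Y_t)\sim P$ is drawn, and the learner sees $X_t$.
2. The learner chooses $a_t\in\mathcal Y$, possibly at random.
3. If $Y_t\in N(a_t)$, the label is *revealed*. Otherwise the learner is told only that $Y_t\notin N(a_t)$.

The learner then outputs a classifier $\hat h_n$. Bandit feedback is the case $N(a)=\{a\}$, and full supervision is $N(a)=\mathcal Y$. Other examples are apple tasting, where $N(0)=\varnothing$ and $N(1)=\{0,1\}$, and censored feedback, where $N(a)=\{0,\dots,a\}$. The learner may know $n$. Restarting on blocks of doubling length removes this knowledge without changing any of the rates below.

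Write $\mathrm{er}_P(h)=P(h(X)\ne Y)$ and
$$\mathcal E_P(h)=\max\Big\{0,\ \mathrm{er}_P(h)-\inf_{c\in\mathcal C}\mathrm{er}_P(c)\Big\},\qquad r_P(n)=\mathbb E\,\mathcal E_P(\hat h_n).$$
In the *agnostic* setting, $P$ ranges over all distributions. In the *realizable* setting, it ranges over those for which the infimum is zero. The following categories follow Bousquet et al. (2021) and Hanneke and Moran (2026). The constants $C,c>0$ may depend on $P$.

**Definition 1** *A rate $R$ is* achievable *if some learner satisfies $r_P(n)\le CR(cn)$ for every $P$ and all $n$. It is* unavoidable *if, for every learner, some $P$ satisfies $r_P(n)\ge CR(cn)$ for infinitely many $n$. The optimal rate is:*

- *$e^{-n}$, or $1/n$, if that rate is achievable and unavoidable;*
- *$e^{-o(n)}$, if for each $\psi(n)=o(n)$ some learner has $r_P(n)=O(e^{-\psi(n)})$ for every $P$, while every learner has $\limsup_n\frac1n\ln r_P(n)=0$ for some $P$;*
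- *$o(n^{-1/2})$, if some learner has $\sqrt n\,r_P(n)\to0$ for every $P$, while every $R(n)=o(n^{-1/2})$ is unavoidable;*
- *arbitrarily slow, if some learner has $r_P(n)\to0$ for every $P$, while every $R(n)\to0$ is unavoidable.*

#### 1.1.2. OPTIMAL UNIVERSAL LEARNING RATES

Our first theorem lists the possible agnostic rates.

**Theorem 2 (Tetrachotomy of Optimal Agnostic Rates)** *For every observable feedback graph and every class with $|\mathcal C|\ge2$, the optimal agnostic rate is exactly one of $e^{-n}$, $e^{-o(n)}$, $o(n^{-1/2})$, and arbitrarily slow.*

To say which case occurs, we measure how hard a set of labels is to observe. For a distribution $q$ on predictions and a nonempty $L\subseteq\mathcal Y$, let
$$q[y]=q(\{a:y\in N(a)\}),\qquad \delta_G(L)=\inf_q\,\sup_{y\in L}\frac1{q[y]}.$$
The quantity $\delta_G(L)$ is the fractional domination number of $L$. A *$G$-progressive tree* is a shattered tree in which the labels leaving each node at depth $i\ge0$ form a set $L$, possibly infinite, with $\delta_G(L)\ge i+2$. Section B.2 gives the formal definition and recalls eluder sequences, Littlestone trees, and DSL trees.

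**Theorem 3 (Combinatorial Characterization of Optimal Rates)** *For every observable feedback graph $G$ and every class with $|\mathcal C|\ge2$, the optimal rates are as follows.*

| Structure of $\mathcal C$ | Realizable | Agnostic |
|---|---|---|
| No infinite eluder sequence | $e^{-n}$ | $e^{-n}$ |
| An infinite eluder sequence, but no infinite Littlestone tree | $e^{-n}$ | $e^{-o(n)}$ |
| An infinite Littlestone tree, but no infinite DSL tree and no infinite $G$-progressive tree | $1/n$ | $o(n^{-1/2})$ |
| An infinite DSL tree or an infinite $G$-progressive tree | arbitrarily slow | arbitrarily slow |

*The realizable $e^{-n}$ lower bound assumes, as usual, that $\mathcal C$ is non-degenerate: some two distinct concepts agree at some instance.*

For bandit feedback, the result can be stated with the trees of Hanneke, Shaeiri, and Zhang.

**Corollary 4 (Bandit Feedback)** *Under bandit feedback, Theorem 3 holds with Natarajan Littlestone trees in place of DSL trees and progressive Littlestone trees in place of $G$-progressive trees.*

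**Proof** Here $\delta_G(L)=|L|$. After pruning, a $G$-progressive tree is therefore a shattered tree with exactly $i+2$ children at depth $i$, which is the definition of a progressive Littlestone tree. Every Natarajan Littlestone tree is a DSL tree. Conversely, suppose that $\mathcal C$ has neither an infinite Natarajan Littlestone tree nor an infinite progressive Littlestone tree. By Theorem 3 of Hanneke, Shaeiri, and Zhang (2025), the realizable rate $1/n$ is achievable, in particular under full supervision. Theorem 17 then excludes an infinite DSL tree. ■

**Remark 5** The realizable column was known for bandit feedback (Hanneke, Shaeiri, and Zhang, 2025) and for full supervision (Hanneke, Moran, and Zhang, 2023; Pabbaraju, 2026). The four agnostic rates were identified by Hanneke and Moran (2026) for binary classification under full supervision. Our contribution is the agnostic classification under partial feedback, and the dependence of both columns on the graph.

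**Remark 6** In all our lower bounds, $\inf_{c\in\mathcal C}\mathrm{er}_P(c)$ equals the Bayes error. The theorems therefore also hold when the excess error is defined without taking its positive part.

### 1.2. Overview of the Techniques

#### 1.2.1. LOWER BOUNDS

The agnostic lower bounds are multiclass versions of those of Hanneke and Moran (2026). The bound for $G$-progressive trees generalizes that of Hanneke, Shaeiri, and Zhang (2025), who follow a uniformly random path. Our nodes may have infinitely many children, so we instead choose each edge to be a label that the given learner rarely observes.

#### 1.2.2. EXPONENTIAL AND NEAR-EXPONENTIAL UPPER BOUNDS

Every distribution has a *core*: a set of examples whose samples are realizable and whose mass is at least the best accuracy in the class. We feed short random samples, called *seeds*, to winning strategies in games of the kind introduced by Bousquet et al. (2021). With positive probability, a seed produces a rule that is correct on almost the whole core. As in Hanneke, Shaeiri, and Zhang (2025), the first labels are obtained by guessing from a distribution of full support.

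It remains to select among the rules. If there is no infinite eluder sequence, their accuracies have a gap below the optimum. If there is no infinite Littlestone tree, we recover such a gap among the rules that are produced frequently.

#### 1.2.3. LINEAR AND SUPER-ROOT UPPER BOUNDS

In the game for $G$-progressive trees, the learner's moves are exploration distributions. A good seed then reveals the examples of the core with probability bounded away from zero. Together with the density theorem of Pabbaraju (2026), this gives the linear rate.

For the rate $o(n^{-1/2})$, we build finite families of classifiers that approximate the core at successive scales. We maximize importance-weighted accuracy over *chains*, with one classifier from each scale, and penalize the length of the chain. Chaining (Dudley, 1967) gives $O(n^{-1/2})$. To obtain $o(n^{-1/2})$, we use the compactness of the space of chains and compare the selected chain with a limit of selected chains. No rate of convergence to that limit is needed.

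#### 1.2.4. UNIVERSAL CONSISTENCY

We truncate an importance-weighted empirical measure so that its mass is at most one. The resulting estimator has exponentially small deviation probabilities for every label distribution. It yields a Bayes-consistent learner under every observable graph.

### 1.3. Examples

The constant functions on $\mathbb N$ with values in $\mathbb N$ have no infinite eluder sequence. Their agnostic rate under bandit feedback is thus $e^{-n}$, whereas in binary classification only finite classes have this rate. Thresholds on $\mathbb N$ have rate $e^{-o(n)}$, and thresholds on $\mathbb R$ have rate $o(n^{-1/2})$.

The next family isolates the role of the graph. Let $\mathcal Y=\{0,1,\dots\}$, and let $L_0,L_1,\dots\subseteq\mathcal Y\setminus\{0\}$ each have at least two elements. Let $\mathcal X=\bigcup_{k\ge0}L_0\times\dots\times L_{k-1}$. For $u\in\mathcal X$, define $c_u(w)$ to be the entry of $u$ following $w$ if $w$ is a proper prefix of $u$, and $0$ otherwise.

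**Proposition 7** *If $\limsup_k\delta_G(L_k)<\infty$, the class $\{c_u:u\in\mathcal X\}$ has optimal rates $1/n$ and $o(n^{-1/2})$. Otherwise, both rates are arbitrarily slow.*

**Proof** The tree of strings is shattered, so there is an infinite Littlestone tree. A two-dimensional pseudo-cube contains a vector with both entries nonzero. The two instances would then be prefixes of a common string. A nonzero label at the longer one determines the label at the shorter one, so that vector lacks a neighbor. Hence there is no infinite DSL tree.

If the limit superior is infinite, skipping levels of the tree of strings gives an infinite $G$-progressive tree. Conversely, following nonzero edges in such a tree visits distinct, pairwise comparable strings, whose lengths tend to infinity. Since $\delta_G(L_k\cup\{0\})\le\delta_G(L_k)+1$, the limit superior is infinite. Now apply Theorem 3. ■

For $L_k=\{1,\dots,k+2\}$, learning is arbitrarily slow under bandit feedback but not under censored feedback. For $L_k=\mathcal Y\setminus\{0\}$, it is arbitrarily slow under censored feedback too, although every finite set of labels is revealed by a single prediction. Infinite branching is thus needed in the definition of $G$-progressive trees. The same class, together with Theorem 3, shows that $G$ has the rates of full supervision for all classes if and only if $\delta_G(\mathcal Y)<\infty$.

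### 1.4. Uniform Rates vs. Universal Rates

A uniform guarantee bounds $\sup_Pr_P(n)$. In the agnostic setting, this supremum is $\Omega(n^{-1/2})$ as soon as $|\mathcal C|\ge2$. Under bandit feedback, it does not even tend to zero when the number of possible labels per instance is unbounded (Hanneke, Shaeiri, and Zhang, 2025). In each of the first three rows of Theorem 3, one learner has $r_P(n)=o(n^{-1/2})$ for every fixed $P$.

### 1.5. Conclusion, Discussion, and Future Directions

We have classified the universal rates of multiclass learning under observable graph feedback, with and without realizability. The graph decides only whether a class falls in the third or the fourth row of Theorem 3. Two settings remain outside our results.

- We do not treat feedback that narrows the label down to one of several sets without identifying it, as in dynamic pricing.
- We do not treat graphs with unobservable labels, for which even consistency depends on the class.

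### 1.6. Organization

Appendix A reviews related work, and Appendix B contains definitions and common tools. Appendix C proves all the lower bounds of Theorem 3. The upper bounds are Theorems 21 and 22 (Appendix D), Theorem 23 (Appendix E), Theorem 24 (Appendix F), Theorem 25 (Appendix G), and Theorem 29 (Appendix H). Together these prove Theorem 3, and hence Theorem 2.

## Appendix A. Related Work

**Universal Learning.** The binary trichotomy of Bousquet et al. (2021) was extended to finitely many labels by Kalavasis, Velegkas, and Karbasi (2022), and to countably many by Hanneke, Moran, and Zhang (2023). Pabbaraju (2026) removed the logarithmic gap in the latter result. Hanneke and Xu (2024, 2025) used infinite eluder sequences to study empirical risk minimization. The closest agnostic result is the binary tetrachotomy of Hanneke and Moran (2026), which also draws on winning strategies, eluder sequences, and Bayes-consistent learners. Their $o(n^{-1/2})$ bound rests on an analysis of partial concept classes of finite VC dimension.

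**Partial Feedback.** Uniform bandit sample complexity was studied by Daniely et al. (2011), Erez et al. (2024), and Hanneke, Meng, Moran, and Shaeiri (2026). Hutton, Melrod, and Shao (2026) treat realizable learning from subset queries over finitely many labels. Hanneke, Shaeiri, and Wang (2025a,b) characterize universal online learnability and non-uniform learnability under bandit feedback, including agnostic versions. These criteria differ from the optimal learning curves considered here. Domination numbers and their fractional versions appear in regret bounds for finite feedback graphs (Alon et al., 2015; Chen et al., 2021).

**Covers and Penalties.** Producing a finite cover with a realizable learner is an idea of Hopkins et al. (2022). Our covers use the compression argument of David, Moran, and Yehudayoff (2016). Our selection rule is related to the chaining bounds of Audibert and Bousquet (2007) and to the variance-penalized importance weighting of Swaminathan and Joachims (2015).

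## Appendix B. Notations, Definitions, and Preliminaries

### B.1. Notations

We assume that $\mathcal C=\{\mathsf h(\theta,\cdot):\theta\in\Theta\}$ for a Polish space $\Theta$ and a Borel map $\mathsf h$. A finite sequence of examples is *realizable* if some concept agrees with it. The realizable sequences of each length form an analytic set. Our learners are built from universally measurable maps by composition and countable operations, with ties broken by least index, so they are universally measurable.

We allow classifiers to abstain, and we **identify a classifier $g$ with its graph** $\{(x,y):g(x)=y\}\subseteq\mathcal Z$. Thus $P(g)$ is its accuracy. Replacing abstentions by a fixed label at the end cannot lower the accuracy. The classifier $\mathrm{Maj}(g_1,\dots,g_k)$ consists of the examples lying in more than half of the $g_i$. Put
$$v=\sup_{c\in\mathcal C}P(c),\qquad v_{\rm B}=\sup_gP(g),$$
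where the second supremum is over all measurable classifiers. Then $\mathcal E_P(g)=\max\{0,v-P(g)\}$. In upper bounds we may assume that $v>0$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $Ce^{-cn}$, where $C,c>0$ may depend on $P$. We fix a distribution $q_0$ of full support on predictions, so that $q_0[y]>0$ for all $y$. For each $y$ we also fix a prediction $a(y)$ with $y\in N(a(y))$.

### B.2. Combinatorial Complexity Parameters

**Definition 8 (Eluder Sequence)** *An infinite eluder sequence is a sequence $z_1,z_2,\dots$ of examples whose finite prefixes are realizable, such that for every $k$ some concept contains $z_1,\dots,z_{k-1}$ but not $z_k$.*

**Definition 9 (Littlestone and $G$-Progressive Trees)** *Consider a rooted tree without leaves. Each node carries an instance, and the edges leaving it carry distinct labels. The tree is* shattered *if every finite path from the root is realizable. A shattered tree is an infinite* Littlestone tree *if each node has two children. It is an infinite* $G$-progressive tree *if the set $L$ of labels leaving each node at depth $i\ge0$ satisfies $\delta_G(L)\ge i+2$.*

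Singletons have $\delta_G=1$, so every node in either kind of tree has at least two children. Consequently, the instances along a path are distinct.

**Definition 10 (DSL Tree; Hanneke, Moran, and Zhang, 2023)** *A* pseudo-cube *is a finite nonempty $H\subseteq\mathcal Y^d$ in which every vector has, for each coordinate, a neighbor in $H$ differing from it exactly there. In an infinite* DSL tree*, each node at depth $i\ge0$ carries a tuple in $\mathcal X^{i+1}$, its outgoing edges carry the elements of a pseudo-cube in $\mathcal Y^{i+1}$, and every finite path from the root is realizable. It is a* Natarajan Littlestone tree *if all its pseudo-cubes are products of two-element sets.*

An infinite DSL or $G$-progressive tree can be pruned to an infinite Littlestone tree, and any path in the latter is an eluder sequence. The rows of Theorem 3 are therefore exclusive and exhaustive.

We use the following two results.

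**Theorem 11 (Bousquet et al., 2021, Theorem B.1)** *Consider an infinite alternating game in which an adversary moves in Polish spaces and a learner responds in countable sets. Suppose that the learner's winning set is coanalytic and that each of its wins is decided after finitely many moves. Then either the adversary has a winning strategy, or the learner has a universally measurable winning strategy.*

A *line* in $\mathcal Y^k$ is obtained by fixing all coordinates but one. A *selection* chooses at most one vector on each line. The next statement is the orientation form of the bound of one-inclusion density by DS dimension.

**Theorem 12 (Pabbaraju, 2026, Theorem 1)** *Let $V\subseteq\mathcal Y^k$ be finite, and suppose that no projection of $V$ onto more than $d$ coordinates contains a pseudo-cube. Then some selection chooses every $w\in V$ on all but at most $d$ of the $k$ lines through $w$.*

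### B.3. Cores and Seeds

The first lemma lets us dispense with a best concept, which need not exist. It is in the spirit of the intersectivity lemma of Bergelson (1985).

**Lemma 13** *There is a Borel set $A\subseteq\mathcal Z$ with $P(A)\ge v$ such that, for every $k$, $P^k$-almost every tuple in $A^k$ is realizable.*

**Proof** Choose $c_i\in\mathcal C$ with $P(c_i)\to v$. Along a subsequence, the indicators $\mathbb 1_{c_i}$ converge weakly in $L^2(P)$ to a Borel function $f$ with $0\le f\le1$ and $\int f\,dP=v$. Their $k$-fold tensor powers converge weakly to $f^{\otimes k}$. Indeed, they are bounded and converge against product functions, whose span is dense in $L^2(P^k)$. Every $\mathbb 1_{c_i}^{\otimes k}$ vanishes on the non-realizable tuples, so $f^{\otimes k}$ has integral zero there. Take $A=\{f>0\}$. ■

We fix such a *core* $A$ and write $Q=P(\cdot\mid A)$. In the realizable setting, $Q=P$.

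To draw a *seed*, choose $t\ge0$ with probability $2^{-t-1}$, predict from $q_0$ for $t$ fresh rounds, and let $\sigma$ be the sequence of revealed examples. If $S\subseteq\mathcal Z^t$ and $Q^t(S)>0$, then
$$\Pr(\sigma\in S)\ge2^{-t-1}\int_S\prod_{i\le t}q_0[y_i]\,dP^t>0.\tag{1}$$

Throughout, $m=\lfloor n/7\rfloor$. Each learner uses at most $m$ seeds and $5m$ other rounds. By a Chernoff bound, the seeds use at most $2m$ rounds w.o.p. We therefore analyze the learners without a budget, and let them output arbitrarily if the budget is exceeded. They also output arbitrarily for the finitely many $n$ at which their construction is undefined.

**Lemma 14** *In each case below, there is a jointly universally measurable family of sets $F_\sigma\subseteq\mathcal Z^{d_\sigma}$, not depending on $P$, such that a seed satisfies $Q^{d_\sigma}(F_\sigma)=0$ with positive probability. We call such a seed* valid *for that case. In (a)–(c), $d_\sigma=1$.*

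*(a) If there is no infinite eluder sequence, then $F_\sigma=\mathcal Z\setminus\mathrm{cl}(\sigma)$. Here $\mathrm{cl}(\sigma)$ is the intersection of all concepts containing $\sigma$, or $\varnothing$ if there are none.*

*(b) If there is no infinite Littlestone tree, then $F_\sigma=\mathcal Z\setminus g_\sigma$ for a classifier $g_\sigma$.*

*(c) If there is no infinite $G$-progressive tree, then $F_\sigma=\{(x,y):q_\sigma(x)[y]<1/(|\sigma|+2)\}$ for distributions $q_\sigma(x)$ on predictions.*

*(d) If there is no infinite DSL tree, then $d_\sigma\le|\sigma|+1$. Moreover, for every $\mathbf x\in\mathcal X^{d_\sigma}$ and every pseudo-cube $H\subseteq\mathcal Y^{d_\sigma}$, some $\mathbf y\in H$ satisfies $(\mathbf x,\mathbf y)\in F_\sigma$.*

**Proof** We first construct families with the following property.

$(*)$ There is no infinite sequence of blocks of examples in which all prefixes are realizable and each block belongs to $F_\sigma$, where $\sigma$ is the concatenation of the preceding blocks.

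In (a), property $(*)$ is the hypothesis. Measurability holds because $(x,y)\in\mathrm{cl}(\sigma)$ exactly when $\sigma$ is realizable and no extension by $(x,y')$ with $y'\ne y$ is realizable.

For the other cases, consider the games whose round $t\ge1$ is as follows.

- In (b), the adversary shows $x_t$, the learner names a label, and the adversary chooses a different label $y_t$.
- In (c), the adversary shows $x_t$, the learner names a finitely supported rational distribution $q$, and the adversary chooses $y_t$ with $q[y_t]<1/(t+1)$.
- In (d), the adversary shows $\mathbf x_t\in\mathcal X^t$ and a pseudo-cube $H_t\subseteq\mathcal Y^t$. The learner chooses $\mathbf y_t\in H_t$ by naming its index modulo $|H_t|$.

The learner wins once the accumulated examples are not realizable or the adversary moves illegally. This is a finitely decided coanalytic condition. After merging consecutive moves of the adversary, Theorem 11 applies.

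A winning strategy for the adversary would give the excluded tree. In (b), let $y$ be its reply to an arbitrary label, and let $y'$ be its reply to $y$. These give two distinct children. In (c), let $L$ be the set of its replies to all permitted $q$, and continue below each reply using one $q$ that elicits it. The permitted distributions are dense in total variation, so $\inf_{y\in L}q[y]\le1/(t+1)$ for every distribution $q$. Thus $\delta_G(L)\ge t+1$ at depth $t-1$. In (d), the strategy is itself a DSL tree.

Hence the learner has a universally measurable winning strategy. In (b) and (c), let $g_\sigma(x)$ and $q_\sigma(x)$ be its responses to $x$ after the history $\sigma$. In (d), split $\sigma$ into blocks of lengths $1,2,\dots,d_\sigma-1$, ignoring an incomplete last block. Reconstruct a history by assigning to each block, in turn, the first pseudo-cube for which the strategy returns that block's labels. Use a fixed pseudo-cube if there is none. Let $F_\sigma$ be the set of all blocks that the strategy can produce in the next round. These families have the stated forms, and $(*)$ holds because the strategies are winning.

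Now suppose that, for every $k\ge0$, almost every sequence $\sigma$ of $k$ blocks drawn from $Q$ has $Q^{d_\sigma}(F_\sigma)>0$. Draw blocks successively from $Q^{d_\sigma}(\cdot\mid F_\sigma)$. By induction, the law of each prefix is absolutely continuous with respect to a power of $Q$. Almost surely, the process therefore continues forever and, by Lemma 13, has only realizable prefixes. This contradicts $(*)$. So the valid sequences of some length have positive measure under a power of $Q$, and (1) completes the proof. ■

### B.4. Prediction and Estimation

In case (d), call a sequence of examples *$\sigma$-clean* if equal instances have equal labels, and no ordered $d_\sigma$-tuple of its examples with distinct instances lies in $F_\sigma$. If $\sigma$ is valid and $Q'\ll Q$, then samples from $Q'$ are almost surely $\sigma$-clean. The next lemma is the one-inclusion method of Haussler, Littlestone, and Warmuth (1994).

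**Lemma 15** *In case (d), there is a universally measurable rule $(\sigma,T)\mapsto\mathsf L_\sigma(T)$ producing a classifier from a seed and a sequence of examples, with the following property. If samples from $Q'$ are almost surely $\sigma$-clean, then for all $k\ge0$,*
$$\mathbb E_{T\sim (Q')^k}\big[1-Q'(\mathsf L_\sigma(T))\big]\le\frac{d_\sigma}{k+1}.$$

**Proof** List any set of $\ell$ distinct instances in a fixed Borel order, and let $V\subseteq\mathcal Y^\ell$ be its set of clean labelings. By Lemma 14(d), no projection of $V$ onto $d_\sigma$ or more coordinates contains a pseudo-cube. Theorem 12 therefore applies to every finite subset of $V$, with $d=d_\sigma$.

Selections form a closed subset of the compact space $\{0,1\}^{\mathcal Y^\ell\times[\ell]}$, and the requirement at each $w\in V$ is closed. Hence one selection works for all of $V$. The pairs consisting of a set $V\in\{0,1\}^{\mathcal Y^\ell}$ and a selection that works for it form a compact set. The lexicographically least such selection is thus a Borel function of $V$.

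If $T$ is not clean, let $\mathsf L_\sigma(T)$ abstain everywhere. Otherwise, at an instance $x$ occurring in $T$, repeat its label. At a new $x$, take the selection for the instances of $T$ together with $x$. Predict according to the vector selected on the line determined by $T$, and abstain if none is selected.

On any clean sequence of length $k+1$, this rule makes at most $d_\sigma$ leave-one-out mistakes. Exchangeability gives the bound. ■

We estimate accuracies in two ways. To *evaluate $g$ directly*, predict $a(g(X_t))$, or anything if $g$ abstains. The feedback then determines $\mathbb 1\{Z_t\in g\}$.

To evaluate many classifiers at once, predict from $q_0$ for $m$ rounds. Let $\tilde P$ put mass $1/(mq_0[Y_t])$ on each revealed example. If its total mass exceeds one, remove mass, starting from the largest labels, until the total is one. Call the resulting measure $\hat P$.

**Lemma 16** *For every $P$ and $\varepsilon>0$, there are $C,c>0$ such that every measurable $B\subseteq\mathcal Z$ satisfies $\Pr(|\hat P(B)-P(B)|>\varepsilon)\le Ce^{-cm}$.*

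**Proof** Let $\eta=\varepsilon/3$, and choose $D=\{(x,y):y\le K\}$ with $P(D)\ge1-\eta$. The weights are bounded on $D$. By Hoeffding's inequality, $\tilde P(D)$ and $\tilde P(B\cap D)$ are within $\eta$ of $P(D)$ and $P(B\cap D)$, except with probability $Ce^{-cm}$, uniformly in $B$. On this event, at most $\eta$ mass is removed from $D$. Also $\hat P(D)\ge1-2\eta$, so $\hat P(\mathcal Z\setminus D)\le2\eta$. It follows that $P(B)-3\eta\le\hat P(B)\le P(B)+3\eta$. ■

By a union bound, $\hat P$ is w.o.p. $\varepsilon$-accurate on any $m$ classifiers chosen independently of these rounds.

## Appendix C. Lower Bounds

A fully supervised learner can simulate any feedback graph, so lower bounds for full supervision apply here. We quote three, all valid for randomized learners.

**Theorem 17 (Hanneke, Moran, and Zhang, 2023, Theorem 8)** *In the realizable setting under full supervision, $e^{-n}$ is unavoidable for non-degenerate classes. If there is an infinite Littlestone tree, $1/n$ is unavoidable. If there is an infinite DSL tree, every $R(n)\to0$ is unavoidable.*

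Realizable lower bounds are also agnostic lower bounds. The next two theorems supply the remaining ones.

**Theorem 18** *If $|\mathcal C|\ge2$, then $e^{-n}$ is unavoidable in the agnostic setting. If there is an infinite eluder sequence, every learner has $\limsup_n\frac1n\ln r_P(n)=0$ for some $P$.*

**Proof** Let two concepts take values $y\ne y'$ at $x$. Consider the two distributions concentrated on $x$ that give these labels probabilities $(2/3,1/3)$ and $(1/3,2/3)$. Under both, all $n$ labels equal $y$ with probability at least $3^{-n}$. On that sample, the learner misses the more likely label with probability at least $1/2$ for one of the two distributions. Hence one of them has $r_P(n)\ge3^{-n}/6$ infinitely often.

Now let $(x_i,y_i)_{i\ge1}$ be an eluder sequence. Let $c_k$ be the witnessing concept at step $k$, and put $y_k'=c_k(x_k)\ne y_k$. The $x_i$ are distinct, because the label of a repeated instance would be forced. Let $P$ give mass $\frac232^{-i}$ to $(x_i,y_i)$ and mass $\frac132^{-i}$ to $(x_i,y_i')$. All prefixes are realizable, so $v=v_{\rm B}$. Let $P_k$ be $P$ conditioned on
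$$E_k=\big(\{x_1,\dots,x_{k-1}\}\times\mathcal Y\big)\cup\{(x_k,y_k')\}.$$
The concept $c_k$ is Bayes optimal for $P_k$.

If $r_{P_k}(n)\not\to0$ for some $k$, we are done. Otherwise, for each $k$ and all large $n$, the output has label $y_k'$ at $x_k$ with probability at least $1/2$ under $P_k$. Under $P$, this label costs excess error $2^{-k}/3$. Thus, for all large $n$,
$$r_P(n)\ge\frac{2^{-k}}6P(E_k)^n\ge\frac{2^{-k}}6(1-2^{1-k})^n.$$
Since $k$ is arbitrary, $\frac1n\ln r_P(n)\to0$. ■

**Theorem 19** *(i) If there is an infinite Littlestone tree, every $R(n)=o(n^{-1/2})$ is unavoidable in the agnostic setting. (ii) If there is an infinite $G$-progressive tree, every $R(n)\to0$ is unavoidable in the realizable setting.*

**Proof** Fix a learner. Put $p_1=1/4$ and $p_{j+1}=p_j/(4n_j)$, where the increasing integers $n_j$ are chosen, each after $p_j$, as follows.

- In (i), take $n_j$ so large that $\gamma_j:=1/(8\sqrt{n_jp_j})\le1/2$ and $R(n_j)\le p_j\gamma_j/8$.
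- In (ii), take $n_j$ so large that $R(n_j)\le p_j/4$.

Let $p_0=1-\sum_{j\ge1}p_j\ge1/2$. We will choose nodes $x_0,x_1,\dots$ along one path, with outgoing labels $y_0,y_1,\dots$ on that path. We start with the root and an arbitrary edge. The distribution $P$ gives mass $p_j$ to $x_j$. Its label at $x_0$ is $y_0$, and its most likely label at $x_j$ is $y_j$. Because the tree is shattered, $v=v_{\rm B}$.

Let $P_j$ be $P$ conditioned on the instances $x_0,\dots,x_j$. It depends only on the choices through stage $j$, and it gives $x_j$ mass at most $2p_j$. Since $\sum_{i>j}p_i\le1/(2n_j)$, we have
$$P^{n_j}\ge\tfrac12P_j^{n_j}\quad\text{as measures.}\tag{2}$$

*(i)* Let $x_j$ be the next node. Give the chosen edge label probability $(1+\gamma_j)/2$, and give the other edge label the remaining probability. The two possible versions of $P_j^{n_j}$ have Kullback–Leibler divergence at most $n_j\cdot2p_j\cdot4\gamma_j^2=1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. For one choice of $y_j$, the output therefore differs from $y_j$ at $x_j$ with probability at least $1/4$. Make that choice. By (2), $r_P(n_j)\ge p_j\gamma_j/8\ge R(n_j)$.

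*(ii)* Extend the path to a node $x_j$ whose label set $L$ has $\delta_G(L)>2(n_j+1)$. All labels will be deterministic, so $P$ is realizable.

Consider the auxiliary run of $n_j$ rounds under $P_j$ in which the label at $x_j$ is never revealed. If necessary, extend the learner arbitrarily to such histories. This run does not depend on $y_j$. Define a measure $u$ on predictions by
$$u(a)=\mathbb E\,\#\{t:X_t=x_j,\ a_t=a\}+\Pr\big(a(\hat h_{n_j}(x_j))=a\big).$$
Its total mass is between $1$ and $n_j+1$. Normalizing it and using the definition of $\delta_G$, we find $y_j\in L$ with $u(\{a:y_j\in N(a)\})<1/2$.

With this label, couple the true and auxiliary runs using the same instances and randomness. They coincide unless the auxiliary run makes a prediction at $x_j$ that would reveal $y_j$. The true output is therefore correct at $x_j$ with probability at most $u(\{a:y_j\in N(a)\})<1/2$. By (2), $r_P(n_j)\ge p_j/4\ge R(n_j)$. ■

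## Appendix D. Exponential Upper Bounds

### D.1. The Realizable Setting

We begin with a test that is also used for the linear rate. Fix case (b) or (d) of Lemma 14. Draw $m$ seeds, and then predict from $q_0$ for $m$ rounds. For each seed $\sigma$, split these rounds into consecutive blocks of length $d_\sigma$. Discard $\sigma$ if some block is completely revealed and lies in $F_\sigma$.

**Lemma 20** *For every realizable $P$, there is $d$ such that w.o.p. some seed survives, and at least $4/5$ of the survivors are valid and have $d_\sigma\le d$.*

**Proof** Let $\alpha>0$ be the probability that a seed is valid. A given block discards $\sigma$ with probability $p_\sigma=\int_{F_\sigma}\prod_iq_0[y_i]\,dP^{d_\sigma}$, which is zero exactly when $\sigma$ is valid. Call $\sigma$ exceptional if $d_\sigma>d$ or $0<p_\sigma<1/d$. Choose $d$ so that this has probability at most $\alpha/10$.

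By Hoeffding's inequality, w.o.p. at most $0.2\alpha m$ seeds are exceptional, and at least $0.8\alpha m$ are valid with $d_\sigma\le d$. The latter survive almost surely. Each remaining seed survives with probability at most $(1-1/d)^{\lfloor m/d\rfloor}$, so w.o.p. none of them does. ■

**Theorem 21** *If there is no infinite Littlestone tree, $e^{-n}$ is achievable in the realizable setting.*

**Proof** Apply Lemma 20 in case (b), and output the majority of the $g_\sigma$ over the survivors. Valid seeds have $P(g_\sigma)=1$, so the output has accuracy one w.o.p. ■

### D.2. The Agnostic Setting

**Theorem 22** *If there is no infinite eluder sequence, $e^{-n}$ is achievable in the agnostic setting.*

**Proof** We first show that there is no strictly increasing sequence $P(\mathrm{cl}(\sigma_1))<P(\mathrm{cl}(\sigma_2))<\cdots$. Suppose that there is one. After dropping its first term, all $\sigma_i$ are realizable. For a finite sequence $\tau$, let $I_\tau=\{i:\tau\subseteq\mathrm{cl}(\sigma_i)\}$. If $i\in I_\tau$, every concept containing $\sigma_i$ contains $\tau$. In that case $\tau$ is realizable and $\mathrm{cl}(\tau)\subseteq\mathrm{cl}(\sigma_i)$.

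Start with the empty $\tau$. Whenever some $z\notin\mathrm{cl}(\tau)$ lies in $\mathrm{cl}(\sigma_i)$ for infinitely many $i\in I_\tau$, append it to $\tau$. The set $I_\tau$ remains infinite. The process stops, since otherwise it produces an infinite eluder sequence. When it stops, the indicators of $\mathrm{cl}(\sigma_i)$ converge pointwise along $I_\tau$ to that of $\mathrm{cl}(\tau)$. The accuracies along $I_\tau$ thus converge to $P(\mathrm{cl}(\tau))$, which is at most each of them. This contradicts strict increase.

Hence there is $\Delta>0$ such that no $P(\mathrm{cl}(\sigma))$ lies in $(v-\Delta,v)$. The learner draws $m$ seeds and outputs the $\mathrm{cl}(\sigma)$ maximizing $\hat P$. By Lemma 14(a), w.o.p. one candidate has accuracy at least $P(A)\ge v$. By Lemma 16, w.o.p. all estimates are within $\Delta/3$. The output then has accuracy greater than $v-\Delta$, and therefore at least $v$. ■

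## Appendix E. Near-Exponential Upper Bound

**Theorem 23** *If there is no infinite Littlestone tree, then for each $\psi(n)=o(n)$ some learner has $r_P(n)=O(e^{-\psi(n)})$ for every $P$.*

**Proof** Choose $\theta=\theta_n\to0$ with $\theta^3m/(|\psi(n)|+\ln n)\to\infty$. The learner proceeds as follows.

1. Draw $m$ seeds, and let $g_1,\dots,g_m$ be their classifiers from Lemma 14(b). Let $g_0$ maximize $\hat P$ among them.
2. Predict from $q_0$ for $m$ further rounds. Put $i,j\in[m]$ in the same group if $g_i$ and $g_j$ contain exactly the same examples among those revealed. For each group $K$ of weight $w_K=|K|/m\ge\theta$, form $h_K=\mathrm{Maj}(g_i:i\in K)$.
3. Evaluate $g_0$ and each $h_K$ directly, on $\lfloor\theta m/2\rfloor$ fresh rounds each. The score of a candidate is its estimated accuracy minus a penalty, which is $\sqrt\theta$ for $g_0$ and $\theta/w_K$ for $h_K$. Output a candidate of highest score.

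There are at most $2/\theta$ candidates in step 3. Their estimates are all within $\theta$, except with probability
$$(4/\theta)\exp\big(-2\theta^2\lfloor\theta m/2\rfloor\big)=O(e^{-\psi(n)}).$$
Assume that they are within $\theta$. It suffices to show that, for large $n$ and outside events of exponentially small probability, the output has accuracy at least $v$.

*Case 1: $P(g_\sigma)>v$ with positive probability.* By Lemma 16, there is $\gamma>0$ such that $P(g_0)\ge v+\gamma$ w.o.p. The output then has accuracy at least $v+\gamma-2\theta-\sqrt\theta$, which exceeds $v$ for large $n$.

*Case 2: $P(g_\sigma)\le v$ almost surely.* A valid seed has $P(A\setminus g_\sigma)=0$. It follows that $P(A)=v$, and that $g_\sigma$ equals $A$ up to a null set with some probability $\alpha>0$. W.o.p. at least $\alpha m/2$ of the $g_i$ do so. Almost surely they belong to one group $K^*$. Put $w=\alpha/4$ and $\eta=w^2/2$.

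Call an ordered pair $(i,j)$ *confused* if its indices are in the same group but $P(g_i\triangle g_j)>0$. We claim that w.o.p. fewer than $\eta m^2$ pairs are confused. One round separates $i$ from $j$ with probability $p_{ij}=\int_{g_i\triangle g_j}q_0[y]\,dP$. Choose $\varepsilon>0$ with $\Pr(0<p_{12}<\varepsilon)\le\eta/2$. Changing one seed affects at most $2m$ pairs. By the bounded differences inequality, w.o.p. fewer than $\eta m^2$ pairs have $0<p_{ij}<\varepsilon$. All pairs with $p_{ij}\ge\varepsilon$ are separated, except with probability $m^2(1-\varepsilon)^m$. This proves the claim.

Consequently, in each group with $w_K\ge w$, more than half of the members coincide up to null sets. Otherwise that group would contain at least $|K|^2/2\ge\eta m^2$ confused pairs. Thus $h_K$ coincides, up to null sets, with more than $wm/2$ of the $g_i$. In $K^*$, the copies of $A$ form this majority, since otherwise there would be at least $(\alpha m/2)^2\ge\eta m^2$ confused pairs. Hence $P(h_{K^*})=v$.

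Choose $\Delta>0$ with $\Pr(v-\Delta<P(g_\sigma)<v)\le w/4$. W.o.p. at most $wm/2$ of the $g_i$ have accuracy in $(v-\Delta,v)$. Then no $h_K$ with $w_K\ge w$ has accuracy in that interval.

For large $n$, the classifier $h_{K^*}$ is a candidate, and its score is at least $v-\theta-2\theta/\alpha$. If the winner has penalty $s$, its accuracy is therefore at least $v-4\theta/\alpha+s$. This is at least $v$ if the winner is some $h_K$ with $w_K<w$. It is also at least $v$ if the winner is $g_0$ and $n$ is large. In the remaining case, the accuracy exceeds $v-\Delta$ for large $n$, so again it is at least $v$. ■

## Appendix F. Linear Upper Bound

**Theorem 24** *If there is neither an infinite DSL tree nor an infinite $G$-progressive tree, $1/n$ is achievable in the realizable setting.*

**Proof** Draw seeds $\sigma_1,\dots,\sigma_m$ and apply the test of Lemma 20 in case (d). Using all the seeds and Lemma 14(c), define $\hat q(x)=\frac1m\sum_iq_{\sigma_i}(x)$. Predict from $\hat q(X_t)$ for $m$ fresh rounds, and let $T$ be the revealed examples. Output the majority of the $\mathsf L_\sigma(T)$ over the surviving seeds.

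For some $k$, a seed has length at most $k$ and is valid for (c) with probability $\alpha'>0$. Hence, w.o.p.,
$$\hat q(x)[y]\ge\beta:=\frac{\alpha'}{2(k+2)}\quad\text{for $P$-almost every }(x,y).$$
Condition on seeds and test rounds for which this and the conclusion of Lemma 20 hold.

The size $|T|$ is binomial with parameters $m$ and $p=\int\hat q(x)[y]\,dP\ge\beta$. Given its size, $T$ is an independent sample from the distribution $Q'$ with density $\hat q(x)[y]/p\ge\beta$ relative to $P$. For a valid survivor with $d_\sigma\le d$, Lemma 15 gives
$$\mathbb E\big[1-P(\mathsf L_\sigma(T))\big]\le\frac d\beta\,\mathbb E\frac1{|T|+1}\le\frac d{\beta^2m}.$$
Whenever the majority errs, at least a $3/10$ fraction of these survivors err. By Markov's inequality, the conditional expected error is at most $10d/(3\beta^2m)$. The excluded events contribute an exponentially small term. ■

The last stage of the learner in Section E.4 of Hanneke, Shaeiri, and Zhang (2025) is written using the true labels of the second half of the sample. The proof above uses only revealed labels. Corollary 4 needs their result only under full supervision.

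## Appendix G. Super-Root Upper Bound

This appendix proves the following theorem.

**Theorem 25** *If there is neither an infinite DSL tree nor an infinite $G$-progressive tree, some learner has $\sqrt n\,r_P(n)\to0$ for every $P$.*

Section G.1 constructs finite families approximating the core. Section G.2 defines the selection rule, and Section G.3 analyzes it when $v=v_{\rm B}$. Section G.4 completes the learner.

### G.1. Exploration and Finite Covers

Let $\sigma_1,\sigma_2,\dots$ be independent seeds. The *$k$-th exploration policy* chooses $i\le k$ with probability $1/(i(i+1))$ and predicts from $q_{\sigma_i}(x)$. With the remaining probability, it ignores the round. An example is *recorded* if the round is not ignored and the label is revealed. An example $z=(x,y)$ is thus recorded with probability
$$\pi_k(z)=\sum_{i\le k}\frac{q_{\sigma_i}(x)[y]}{i(i+1)}.$$
These functions increase to a limit $\pi\le1$, and $\pi-\pi_k\le1/k$. Put
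$$\kappa_j=4j^5,\qquad W_j=\{z:\pi_{j^2}(z)\ge1/\kappa_j\}.$$
The sets $W_j$ increase with $j$.

For $j\ge1$, run the $j^2$-th policy for $j^62^j$ fresh rounds, and let $S_j$ be the recorded examples. Let $\mathcal N_j$ consist of $\varnothing$ and all classifiers
$$W_j\cap\mathrm{Maj}\big(\mathsf L_{\sigma_i}(T_1),\dots,\mathsf L_{\sigma_i}(T_{6j})\big),\qquad i\le j^2,\quad T_1,\dots,T_{6j}\in S_j^{4j}.$$
Set $\mathcal N_0=\{\varnothing\}$. For an absolute constant $C_0$,
$$|\mathcal N_j|\le1+j^2(j^62^j)^{24j^2}\le e^{C_0j^3}.$$

**Lemma 26** *For every $P$, we have $\mathbb E\min_{g\in\mathcal N_j}P(A\setminus g)=O(j^42^{-j})$.*

**Proof** Let $j$ be large. Except with probability $Ce^{-cj^2}$, the first $j^2$ seeds include one that is valid for (c) and one, say $\sigma$, that is valid for (d), both of length less than $j$. Condition on such seeds. Then $d_\sigma\le j$, and almost everywhere on $A$,
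$$\pi_{j^2}\ge\frac1{j^2(j^2+1)(j+1)}\ge\frac1{\kappa_j}.$$
In particular, $P(A\setminus W_j)=0$.

For the analysis only, retain each recorded $z\in A$ with probability $1/(\kappa_j\pi_{j^2}(z))$. Each round yields a retained example with probability $P(A)/\kappa_j$. Given their number, the retained examples are independent with law $Q$. Their expected number is $P(A)j2^j/4$. By a Chernoff bound, there are at least $M=2^j$ of them, except with probability $e^{-j^2}$. Let $S$ be the first $M$. This sequence is almost surely $\sigma$-clean.

For any distribution $D$ on $S$, Lemma 15 shows that $\mathsf L_\sigma(T)$, with $T\sim D^{4j}$, has expected $D$-error below $1/4$. By the minimax theorem, there is a distribution on $T\in S^{4j}$ under which each example of $S$ belongs to $\mathsf L_\sigma(T)$ with probability at least $3/4$. The majority over $6j$ independent draws misses a given example with probability at most $e^{-3j/4}<1/M$. Hence some such majority contains all of $S$.

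Each majority is specified by $24j^2$ indices in $[M]$. For fixed indices, it is independent of the examples at all other indices. The probability that some majority contains $S$ but has $Q$-error above $j^4/M$ is therefore at most
$$M^{24j^2}\exp\big(-j^4(M-24j^2)/M\big)\le e^{-j^2}.$$
Outside the listed failure events, some $g\in\mathcal N_j$ has $P(A\setminus g)\le j^42^{-j}$. Their total probability is $O(2^{-j})$. ■

### G.2. Selecting a Chain

Let $J=\lfloor0.9\log_2m\rfloor$ and $\lambda_j=2^{j/3}$. The learner draws $m$ seeds and constructs $\mathcal N_1,\dots,\mathcal N_J$. For large $m$, we have $J^2\le m$, and the batches take at most $m$ rounds. It then runs the $m$-th policy for $m$ fresh *selection rounds*. Define
$$\xi_t(g)=\frac{\mathbb 1\{Z_t\text{ is recorded and }Z_t\in g\}}{\pi_m(Z_t)},$$
with value zero on unrecorded rounds, and let
$$\bar P(g)=\frac1m\sum_t\xi_t(g),\qquad \hat\rho(g,g')^2=\frac1m\sum_t\big(\xi_t(g)-\xi_t(g')\big)^2.$$

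A *chain* is a tuple $\mathbf g=(g_1,\dots,g_J)\in\mathcal N_1\times\dots\times\mathcal N_J$, with $g_0=\varnothing$. The learner chooses
$$\hat{\mathbf g}\in\arg\max_{\mathbf g}\Big\{\sqrt m\,\bar P(g_J)-\hat\Phi(\mathbf g)\Big\},\qquad \hat\Phi(\mathbf g)=\sum_{j=1}^J\lambda_j\hat\rho(g_j,g_{j-1}).$$

For the analysis, let $\omega$ denote the entire infinite sequence of seeds and families $\mathcal N_j$. Its law does not depend on $n$, and the learner uses a finite part of it. We may therefore use one $\omega$ for all $n$. Define
$$\rho(g,g')^2=\int_{g\triangle g'}\frac{dP}{\pi},\qquad \Phi_k(\mathbf g)=\sum_{j=1}^k\lambda_j\rho(g_j,g_{j-1}),\qquad \mathbb G(g)=\sqrt m\big(\bar P(g)-P(g)\big).$$
On $\bigcup_j\mathcal N_j$, the function $\rho$ is a pseudometric that does not depend on $n$. It satisfies $\rho(g,g')^2\ge P(g\triangle g')$.

**Lemma 27** *There are random variables $U=U_n\ge0$ with $\sup_n\mathbb EU_n^4<\infty$ such that, for all $1\le j\le J$, $g\in\mathcal N_j$, and $g'\in\mathcal N_{j-1}$,*
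$$|\hat\rho(g,g')-\rho(g,g')|\le\frac{Uj^8}{\sqrt m},\qquad |\mathbb G(g)-\mathbb G(g')|\le Uj^2\hat\rho(g,g')+\frac{Uj^8}{\sqrt m}.$$

**Proof** Condition on $\omega$, and fix $j,g,g'$. Both classifiers lie in $W_j$, where $\pi_m\ge1/\kappa_j$. The independent variables $\zeta_t=\xi_t(g)-\xi_t(g')$ thus have absolute value at most $\kappa_j$, mean $P(g)-P(g')$, and second moment $s^2=\int_{g\triangle g'}\pi_m^{-1}dP$. Since $\pi-\pi_m\le1/m$, we have $0\le s^2-\rho^2\le\kappa_j^2/m$. Hence $|s-\rho|\le\kappa_j/\sqrt m$.

Apply Bernstein's inequality to $\zeta_t$ and to $\zeta_t^2$, whose variance is at most $\kappa_j^2s^2$. For $u\ge1$, with probability at least $1-4e^{-u}$,
$$|\mathbb G(g)-\mathbb G(g')|\le s\sqrt{2u}+\frac{2\kappa_ju}{\sqrt m},\qquad |\hat\rho^2-s^2|\le\kappa_js\sqrt{\frac{2u}m}+\frac{\kappa_j^2u}m.$$
Because $\hat\rho+s\ge\max\{s,|\hat\rho-s|\}$, the second bound implies $|\hat\rho-s|\le2\kappa_j\sqrt{u/m}$. Consequently,
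$$|\hat\rho-\rho|\le3\kappa_j\sqrt{u/m},\qquad |\mathbb G(g)-\mathbb G(g')|\le\hat\rho\sqrt{2u}+5\kappa_ju/\sqrt m.$$

Take $u=rj^3$ with $r\ge2C_0+1$, and take a union bound over $j$ and the at most $e^{2C_0j^3}$ pairs. The inequalities of the lemma then hold with $U=20r$, except with probability $8e^{2C_0-r}$. The least admissible $U$ therefore has an exponential tail, uniformly in $n$ and $\omega$. ■

We record three consequences, valid for every chain $\mathbf g$. Put
$$\varepsilon_n=\lambda_JJ^9/\sqrt m,\qquad b_k=\sup_{j>k}j^2/\lambda_j.$$
Since $\lambda_J\le m^{0.3}$, we have $\varepsilon_n\to0$. Also $b_k\to0$. Summing the inequalities of Lemma 27 along the chain gives
$$|\hat\Phi(\mathbf g)-\Phi_J(\mathbf g)|\le U\varepsilon_n,\tag{3}$$
$$|\mathbb G(g_J)-\mathbb G(g_k)|\le Ub_k\hat\Phi(\mathbf g)+U\varepsilon_n\qquad(0\le k\le J).\tag{4}$$
Finally, use $Uj^2\le\lambda_j/2+U^2j^4/(2\lambda_j)$ and $\hat\rho(g_j,g_{j-1})\le\kappa_j$. With $C_1=\sum_jj^4\kappa_j/(2\lambda_j)<\infty$, we get
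$$|\mathbb G(g_J)|\le\tfrac12\hat\Phi(\mathbf g)+C_1U^2+U\varepsilon_n.\tag{5}$$

### G.3. The Excess Error of the Selected Chain

**Lemma 28** *If $v=v_{\rm B}$, then $\sqrt m\;\mathbb E\,\mathcal E_P(\hat g_J)\to0$.*

**Proof** Write $\mathcal E=\mathcal E_P$. Under the hypothesis, $\mathcal E(g)=v-P(g)\ge0$ for every classifier. By the choice of $\hat{\mathbf g}$, every chain $\mathbf g$ satisfies
$$\sqrt m\,\mathcal E(\hat g_J)\le\sqrt m\,\mathcal E(g_J)+\big[\hat\Phi(\mathbf g)-\hat\Phi(\hat{\mathbf g})\big]+\big[\mathbb G(\hat g_J)-\mathbb G(g_J)\big].\tag{6}$$
We show that the left side is uniformly integrable and tends to zero in probability.

*Step 1: uniform integrability.* Let $g_j^*\in\mathcal N_j$ minimize $P(A\setminus g)$. This choice depends only on $\omega$. Since $P(g_j^*)\le v\le P(A)$,
$$\mathcal E(g_j^*)\le P(A\setminus g_j^*),\qquad P(A\triangle g_j^*)\le2P(A\setminus g_j^*).$$
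Lemma 26 gives $\sqrt m\,\mathbb E\,\mathcal E(g_J^*)=O(J^4m^{-0.4})\to0$. It also gives, uniformly in $n$,
$$\mathbb E\,\hat\rho(g_j^*,g_{j-1}^*)^2\le\kappa_j\,\mathbb E\,P(g_j^*\triangle g_{j-1}^*)=O(j^92^{-j}).$$
As $\sum_j\lambda_jj^{9/2}2^{-j/2}<\infty$, Minkowski's inequality shows that $\hat\Phi(\mathbf g^*)$ is bounded in $L^2$. Apply (6) to $\mathbf g^*$, and (5) to both chains:
$$\sqrt m\,\mathcal E(\hat g_J)+\tfrac12\hat\Phi(\hat{\mathbf g})\le V_n:=\sqrt m\,\mathcal E(g_J^*)+\tfrac32\hat\Phi(\mathbf g^*)+2C_1U^2+2U\varepsilon_n.\tag{7}$$
The first term of $V_n$ tends to zero in $L^1$, and the others are bounded in $L^2$. Hence $(V_n)$ is uniformly integrable, and so is $\sqrt m\,\mathcal E(\hat g_J)$.

*Step 2: a deterministic claim.* Fix $\omega$ and $M,\eta>0$. We claim that, for all large $n$, no outcome of the selection rounds satisfies
$$U\le M,\qquad V_n\le M,\qquad \sqrt m\,\mathcal E(\hat g_J)>\eta.\tag{8}$$
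Suppose otherwise, and choose such an outcome for each of infinitely many $n$. Every $\mathcal N_j$ is finite. By a diagonal argument, we may pass to a subsequence along which, for each fixed $j$, the classifier $\hat g_j$ is eventually equal to some $g_j\in\mathcal N_j$. All limits in this step are along that subsequence. We apply (6) to $\mathbf g_{\le J}=(g_1,\dots,g_J)$ and bound its three terms.

*The penalties.* By (7), $\hat\Phi(\hat{\mathbf g})\le2M$. For fixed $k$ and large $n$, inequality (3) gives
$$\Phi_k(\mathbf g)=\Phi_k(\hat{\mathbf g})\le\Phi_J(\hat{\mathbf g})\le\hat\Phi(\hat{\mathbf g})+M\varepsilon_n.$$
Hence $\Phi_\infty(\mathbf g):=\sup_k\Phi_k(\mathbf g)\le\liminf\hat\Phi(\hat{\mathbf g})\le2M$. By (3) again, $\hat\Phi(\mathbf g_{\le J})\le\Phi_\infty(\mathbf g)+M\varepsilon_n$. Therefore
$$\limsup\big[\hat\Phi(\mathbf g_{\le J})-\hat\Phi(\hat{\mathbf g})\big]\le0.$$

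*The excess error of $g_J$.* For fixed $k$ and large $n$, we have $g_k=\hat g_k$. The triangle inequality for $\rho$ gives
$$\mathcal E(g_k)\le\mathcal E(\hat g_J)+\rho(\hat g_k,\hat g_J)^2\le\frac M{\sqrt m}+\frac{\Phi_J(\hat{\mathbf g})^2}{\lambda_k^2}.$$
Letting $n\to\infty$ yields $\mathcal E(g_k)\le4M^2\,2^{-2k/3}$. This holds for every $k$ and does not involve $n$, so we may take $k=J$. We obtain $\sqrt m\,\mathcal E(g_J)=O(m^{-0.1})\to0$.

*The fluctuations.* For fixed $k$ and large $n$, the two chains agree at level $k$. Applying (4) to both gives
$$|\mathbb G(\hat g_J)-\mathbb G(g_J)|\le Mb_k\big(\hat\Phi(\hat{\mathbf g})+\hat\Phi(\mathbf g_{\le J})\big)+2M\varepsilon_n.$$
The limit superior is at most $4M^2b_k$ for every $k$, and hence is zero.

Now (6) gives $\limsup\sqrt m\,\mathcal E(\hat g_J)\le0$, contradicting (8). This proves the claim.

*Step 3: conclusion.* For each $\omega$, the conditional probability of (8) is eventually zero. By bounded convergence, its unconditional probability tends to zero. Thus
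$$\limsup_n\Pr\big(\sqrt m\,\mathcal E(\hat g_J)>\eta\big)\le\sup_n\Pr(U_n>M)+\sup_n\Pr(V_n>M).$$
The right side tends to zero as $M\to\infty$. This proves convergence in probability, and Step 1 upgrades it to convergence in expectation. ■

### G.4. Learning Algorithm and Its Expected Excess Error

**Proof of Theorem 25** Compute $\hat g_J$. On fresh rounds, also compute the classifier $\hat f$ of Theorem 29, whose proof uses only Lemma 16. Evaluate both directly, on $m$ rounds each. Output $\hat f$ if its estimate exceeds that of $\hat g_J$ by more than $2m^{-1/4}$, and output $\hat g_J$ otherwise. Apart from the seeds, this uses at most $5m$ rounds.

Except with probability $4e^{-2\sqrt m}$, both estimates are within $m^{-1/4}$. The output then has accuracy at least
$$\max\{P(\hat g_J),\ P(\hat f)-4m^{-1/4}\}.$$
If $v=v_{\rm B}$, the first term and Lemma 28 give $r_P(n)=o(n^{-1/2})$. If $v<v_{\rm B}$, Theorem 29 shows that the second term is at least $v$ w.o.p. In that case $r_P(n)=O(e^{-2\sqrt m})=o(n^{-1/2})$. ■

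## Appendix H. Universal Consistency

**Theorem 29** *Under every observable graph, a learner using $m$ rounds produces $\hat f$ such that, for every $P$ and $\varepsilon>0$, w.o.p. $P(\hat f)\ge v_{\rm B}-\varepsilon$. In particular, $r_P(n)\to0$ for every class and every $P$.*

**Proof** Take the countable algebra generated by a countable base of $\mathcal X$. Enumerate as $f_1,f_2,\dots$ the classifiers that take finitely many values and have level sets in this algebra. Every measurable set can be approximated in $P$-measure by sets of the algebra. Any classifier takes finitely many values outside a set of arbitrarily small measure. Hence $\sup_iP(f_i)=v_{\rm B}$.

Let $\hat f$ maximize $\hat P$ among $f_1,\dots,f_m$. For large $m$, one of these has accuracy at least $v_{\rm B}-\varepsilon/3$. By Lemma 16, w.o.p. all their estimates are within $\varepsilon/3$. On that event, $P(\hat f)\ge v_{\rm B}-\varepsilon$. ■
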